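# Optimal Sparsity Oracle Inequalities for Regression with a Monotone Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regression with deterministic design when the regression function is approximated by a known continuous monotone link $g$ applied to an $s$-sparse combination of $M$ predictors. We introduce an index $\kappa\ge1$ that measures how abruptly $g$ can rise next to a nearly flat stretch. For sub-Gaussian noise of level $\sigma$ and every design, we prove a sparsity oracle inequality with leading constant one and remainder of order $\sigma^2s\log(eM\kappa/s)/n$. No smoothness of the link and no bound on the coefficients are needed. The estimator is not claimed to be computationally efficient.

We then prove a matching lower bound for each link. For Gaussian noise and $3\le s\le\min(M,n)$, this remainder, truncated at $\sigma^2$ and at the squared range of $g$, is the minimax risk for the worst design up to absolute constants. In particular, a non-constant link on $\mathbb R$ admits the rate of linear regression, uniformly over designs and noise levels, if and only if it is quasisymmetric. At a fixed noise level, the logistic, probit and exponential links cost an additional term of order $s\log(n/s)/n$.

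The main tool is a design-free bound on the local entropy of the model, which is linear in $s$ and logarithmic in $\kappa$.

## 1. Introduction

A sparsity oracle inequality (SOI) compares the risk of an estimator with the error of the best approximation that uses a few elements of a large dictionary. The strongest inequalities of this kind have leading constant one and hold for every dictionary. Their quality is then measured by the remainder term alone.

Suppose that we observe $Y_i=f_i+\xi_i$ together with deterministic predictors $X_i\in\mathbb R^M$, $i=1,\dots,n$. The vector $f$ is approximated by
$$f_\lambda=\big(g(X_1^\top\lambda),\dots,g(X_n^\top\lambda)\big),$$
where $g$ is a known link and $\lambda$ has at most $s$ non-zero entries. For $g(t)=t$ and Gaussian noise of variance $\sigma^2$, the optimal remainder is of order $\sigma^2\min\{1,s\log(eM/s)/n\}$, whatever the size of the coefficients [17].

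Dalalyan and Tsybakov [9, Theorem 2] obtained an SOI for twice continuously differentiable links and arbitrary normalized dictionaries. Their exponentially weighted aggregate has the remainder
$$\frac{4\beta}n\sum_{j=1}^M\log\Big(1+\frac{|\lambda_j|}\tau\Big)+\frac{2\beta(\alpha\|\lambda\|_1+1)}n+4eC_{g,f}\tau^2M. \tag{1}$$
Here $\alpha,\beta,\tau$ are tuning parameters, and $C_{g,f}$ involves the sup-norms of $g,g',g''$ and $f$. With $\tau^2$ of order $1/(nM)$, each active coordinate contributes the logarithms of $M$, of $n$ and of its own size. The last two can be removed for the linear link. We ask what can be removed for other links.

Later work gives partial information. The linear rate is known under two-sided bounds on the derivative of the link, or on the variance function of an exponential family, with constants depending on these bounds [1, 20]. Without such conditions, one can use the fact that a monotone transform of a $d$-dimensional linear space is a VC-subgraph class. This leads to remainders of order $d\log(en/d)/n$; see Baraud and Chen [3], who work with a Hellinger loss and a leading constant larger than one. A term $d\log(n/d)$ also arises in the worst-case analysis of likelihood ratios in binary logistic regression [6]. Covering estimates for generalized linear models under growth conditions were developed for sparsification in [13]. For binary classes, Hanneke and Yang [12, Theorem 17] bound the worst-case local entropy in terms of the star number, with a gap of roughly a factor $d$. To our knowledge, the optimal rate for a general monotone link has not been determined, even when $s=M$.

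We show that, for continuous monotone links and $s\ge3$, the rate depends on the link only through its range and one further number, which we call the spike index. Section 2 defines this index and proves the SOI. Section 3 proves the matching lower bound. It also characterizes the links that behave like the linear one, and shows that for the logistic link no estimator can remove the $\log n$ from (1). Section 4 contains the entropy bound on which the SOI rests.

## 2. Spike index and SOI

We write $Y=f+\xi\in\mathbb R^n$, denote the Euclidean norm by $\|\cdot\|$, and set $\|v\|_n^2=\|v\|^2/n$. The $n\times M$ matrix $\mathbb X$ with rows $X_i^\top$ is arbitrary. The letters $c,C$ stand for positive absolute constants that may change from line to line.

**Assumption G.** The link $g$ is continuous and nondecreasing on an interval $D\subseteq\mathbb R$ containing $0$.

**Assumption S.** For some known $\sigma>0$ and all $u\in\mathbb R^n$, $\mathbf E\,e^{u^\top\xi}\le e^{\sigma^2\|u\|^2/2}$.

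Nonincreasing links are handled by a change of sign. Taking $D\ne\mathbb R$ allows us to include a bound on the linear predictor. For $1\le s\le M$, put
$$\mathcal F_s=\{f_\lambda:\ \|\lambda\|_0\le s,\ X_i^\top\lambda\in D\text{ for all }i\}.$$
This set does not change when columns of $\mathbb X$ are rescaled, so their normalization plays no role.

For a compact interval $I\subset D$, let $|I|$ be its length and $\Delta(I)$ the increment of $g$ over it. Let $\Delta_g=\sup g-\inf g\in[0,\infty]$. Two compact intervals are *adjacent* if they share an endpoint and have disjoint interiors. Call a number $\kappa\ge1$ *admissible* if
$$\min\{\Delta(J),\sigma\}\le\kappa\Big(\Delta(I)+\sigma\sqrt{s/n}\Big)\quad\text{for all adjacent }I,J\subset D\text{ with }|J|\le|I|/\kappa. \tag{2}$$
The number $\max\{1,\sqrt{n/s}\}$ is admissible, and so is any number exceeding an admissible one. By continuity of $g$, there is a smallest admissible number. We call it the **spike index** and denote it by $\kappa_s$. It depends only on $g$, $\sigma$ and $n/s$, and
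$$1\le\kappa_s\le\max\{1,\sqrt{n/s}\}. \tag{3}$$
The index is large when $g$ gains much more on a short interval than on a long neighboring one. The two occurrences of $\sigma$ in (2) discount increments that are too large to be hidden by the noise, or too small to contribute to the risk.

We use the $Q$-aggregation method of [8, 16]. Let $\mathcal F$ be the closure of $\mathcal F_M$. For an absolute constant $C_0$, set
$$p_s=C_0\sigma^2s\log\frac{eM\kappa_s}s,\qquad \operatorname{pen}(v)=\min\{p_s:\ v\in\overline{\mathcal F_s}\},\quad v\in\mathcal F.$$
For a probability measure $\mu$ on $\mathcal F$ with finite second moment and mean $m_\mu$, let
$$Q(\mu)=\frac12\|Y-m_\mu\|^2+\int\Big(\frac12\|Y-v\|^2+\operatorname{pen}(v)\Big)\mu(dv).$$
The estimator is $\hat f=m_{\hat\mu}$, where $\hat\mu$ minimizes $Q$.

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Under Assumptions G and S, for every design $\mathbb X$, every $f\in\mathbb R^n$ and every $x>0$, with probability at least $1-e^{-x}$,*
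$$\|\hat f-f\|_n^2\le\min_{1\le s\le M}\Big\{\inf_{u\in\mathcal F_s}\|u-f\|_n^2+\frac{C_0\sigma^2s}n\log\frac{eM\kappa_s}s\Big\}+\frac{C_0\sigma^2x}n.$$
*The right-hand side with $x=1$ also bounds $\mathbf E\|\hat f-f\|_n^2$.*

In contrast with (1), the remainder involves neither the size of $\lambda$ and $f$ nor the derivatives of $g$. By (3), when $M\ge n$ every link satisfying Assumption G has the same remainder as the linear link, up to an absolute factor. On the other hand, [9] does not require monotonicity and covers some noise distributions that are not sub-Gaussian.

The proof relies on the next result, established in Section 4. For $S\subset\{1,\dots,M\}$, let $\mathcal G_S$ be the set of all $f_\lambda$ with $\lambda$ supported in $S$ and $\mathbb X\lambda\in D^n$.

**Proposition 1.** *Let Assumption G hold, let $|S|=s\ge1$, and let $0<\varepsilon\le\sigma\sqrt s\le r$. A subset of $\mathcal G_S$ whose pairwise Euclidean distances all lie in $[\varepsilon,r]$ has cardinality at most*
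$$\big(C\kappa_s^{8}(r/\varepsilon)^{14}\big)^s.$$

A standard chaining argument, given in the Appendix, turns this into a deviation bound.

**Lemma 1.** *Let Assumptions G and S hold. There is an absolute constant $C_1$ such that, for any $u\in\mathbb R^n$, any $S$ with $|S|=s\ge1$ and any $x>0$, with probability at least $1-e^{-x}$,*
$$\sup_{v\in\mathcal G_S}\Big\{2\xi^\top(v-u)-\tfrac12\|v-u\|^2\Big\}\le C_1\sigma^2\big(s\log(e\kappa_s)+x\big).$$

*Proof of Theorem 1.* We follow the usual analysis of $Q$-aggregation [4, 8]; other localized versions can be found in [15].

A minimizing sequence for $Q$ has bounded second moments. It therefore has a weakly convergent subsequence along which the means converge. Since $\mathcal F$ is closed and the penalty is lower semicontinuous, a minimizer $\hat\mu$ exists. For any $\mu$ and $t\in(0,1)$,
$$Q(\hat\mu)\le Q\big((1-t)\hat\mu+t\mu\big)=(1-t)Q(\hat\mu)+tQ(\mu)-\tfrac12t(1-t)\|\hat f-m_\mu\|^2.$$
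Letting $t\to0$ gives
$$Q(\mu)\ge Q(\hat\mu)+\tfrac12\|\hat f-m_\mu\|^2. \tag{4}$$
Adding these inequalities for two values of $Y$ shows that $\hat f$ is unique and 2-Lipschitz in $Y$. In particular, it is measurable.

Let $u$ minimize $\|u-f\|^2+\operatorname{pen}(u)$ over $\mathcal F$. Taking the Dirac measure at $u$ in (4), and using the bias-variance identity for $\hat\mu$, we get
$$\|Y-u\|^2+\operatorname{pen}(u)\ge\|Y-\hat f\|^2+\int\Big(\tfrac12\|v-u\|^2+\operatorname{pen}(v)\Big)\hat\mu(dv).$$
Since $Y=f+\xi$, it follows that
$$\|\hat f-f\|^2\le\|u-f\|^2+\operatorname{pen}(u)+\sup_{v\in\mathcal F}\Big\{2\xi^\top(v-u)-\tfrac12\|v-u\|^2-\operatorname{pen}(v)\Big\}. \tag{5}$$
Apply Lemma 1 to every non-empty $S$, with $x$ replaced by $x+s+s\log(eM/s)$, where $s=|S|$. As $\binom Ms\le(eM/s)^s$, the failure probabilities sum to at most $e^{-x}$. Moreover,
$$s\log(e\kappa_s)+s+s\log(eM/s)\le3s\log(eM\kappa_s/s).$$
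With $C_0=3C_1$, the supremum in (5) is thus at most $C_1\sigma^2x$ with probability at least $1-e^{-x}$. Integration over $x$ gives the bound in expectation. ∎

We now evaluate the index for several families of links, assuming $s\le n$. The calculations are in the Appendix.

**Remark 1 (Quasisymmetric links).** Let $D=\mathbb R$. Following Beurling and Ahlfors [5], a non-constant link is called *quasisymmetric* if, for some $K\ge1$, $\Delta(J)\le K\Delta(I)$ for all adjacent intervals of equal length. In this case $\kappa_s\le K$ for all $n,s,\sigma$.

**Remark 2 (Links bounded on one side).** If $D=\mathbb R$ and $g$ is bounded from above or from below, then
$$\kappa_s=\max\big\{1,\ \min(1,\Delta_g/\sigma)\sqrt{n/s}\big\}.$$
This covers the logistic, probit, exponential, softplus and ReLU links.

**Remark 3 (Bounded linear predictor).** Let $g$ be the logistic, probit or exponential link restricted to $D=[-B,B]$, where $2\le B\le\infty$ and $B=\infty$ means $D=\mathbb R$. Put $B_*=\min(B,n/s)$. Then $c_\sigma B_*^{1/2}\le\kappa_s\le2B_*^2$, where $c_\sigma>0$ depends only on $\sigma$.

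**Remark 4 (Leaky ReLU).** If $g(t)=\max(t,\alpha t)$ on $\mathbb R$ with $0<\alpha\le1$, then
$$\tfrac12\min\{\alpha^{-1/2},\sqrt{n/s}\}\le\kappa_s\le\min\{\alpha^{-1},\sqrt{n/s}\}.$$

## 3. Lower bound and optimal rate

In this section $\xi\sim\mathcal N(0,\sigma^2I_n)$. The minimax risk for the least favorable design is
$$\mathcal R_g(n,M,s,\sigma)=\sup_{\mathbb X}\ \inf_{\tilde f}\ \sup_{f\in\mathcal F_s}\mathbf E\|\tilde f-f\|_n^2.$$
The infimum is over all estimators, which may depend on $\mathbb X,g,s$ and $\sigma$. No SOI valid for all designs can have a uniform remainder over $\mathcal F_s$ smaller than $\mathcal R_g$, whatever its leading constant.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every link satisfying Assumption G, every $\sigma>0$ and all $3\le s\le\min(M,n)$,*
$$c\,\psi\le\mathcal R_g(n,M,s,\sigma)\le C\psi,\qquad \psi=\min\Big\{\frac{\sigma^2s}n\log\frac{eM\kappa_s}s,\ \sigma^2,\ \Delta_g^2\Big\}.$$

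Since the constants do not depend on $g$, the link may vary with the other parameters. For the proof we use the following form of Fano's method, checked in the Appendix.

**Lemma 2.** *Let $b,n_0,M_0,s_0$ be positive integers with $bn_0\le n$, $bM_0\le M$ and $bs_0\le s$. Let $\mathbb X_0$ be an $n_0\times M_0$ matrix. Let $\lambda^1,\dots,\lambda^N$, $N\ge2$, be $s_0$-sparse vectors with $\mathbb X_0\lambda^k\in D^{n_0}$. Suppose that the vectors $\theta^k=g(\mathbb X_0\lambda^k)$, with $g$ applied entrywise, satisfy*
$$\delta^2\le\|\theta^k-\theta^l\|^2\le\tfrac14\sigma^2\log N,\qquad k\ne l.$$
*Then $\mathcal R_g(n,M,s,\sigma)\ge b\delta^2/(16n)$.*

*Proof of Theorem 2.* The three upper bounds are attained by $\hat f$, by $Y$ and by the constant vector with entries $g(0)$. For the lower bound we may assume $\Delta_g>0$. We use two designs.

**Step 1: the size of the dictionary.** This is the classical construction for model selection aggregation [18], repeated in blocks. Let
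$$b=\lfloor s/2\rfloor,\qquad n_0=\lfloor n/b\rfloor,\qquad M_0=\lfloor M/b\rfloor,\qquad s_0=1.$$
By the Varshamov–Gilbert bound, there are $N=\min\{M_0,\lceil e^{n_0/8}\rceil\}\ge2$ binary words of length $n_0$ at pairwise Hamming distance at least $n_0/4$. By continuity, we can choose $z,z'\in D$ with
$$(g(z')-g(z))^2=h^2:=\min\Big\{\frac{\Delta_g^2}4,\ \frac{\sigma^2\log N}{4n_0}\Big\}.$$
Write the words in the alphabet $\{z,z'\}$, use them as the first $N$ columns of $\mathbb X_0$, and let $\lambda^k$ be the $k$th basis vector.

Lemma 2 applies with $\delta^2=n_0h^2/4$. Since $bn_0\ge n/2$, it gives $\mathcal R_g\ge h^2/128$. We have $n_0\le3n/s$ and $M_0\ge\max(2,M/s)$, so $\log M_0\ge\frac13\log(eM/s)$. Hence
$$\mathcal R_g\ge c\min\Big\{\frac{\sigma^2s}n\log\frac{eM}s,\ \sigma^2,\ \Delta_g^2\Big\}. \tag{6}$$

**Step 2: the spike.** Here we place the predictors in convex position and isolate them one at a time, a device also used in lower bounds for the eluder dimension [2, 14].

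Suppose that $N\ge e^{16}$ is an integer and that $N^2$ is not admissible. Then there are adjacent intervals $I,J\subset D$ with
$$|J|\le|I|/N^2,\qquad h:=\min\{\Delta(J),\sigma\}>N^2\big(\Delta(I)+\sigma\sqrt{s/n}\big). \tag{7}$$
Let $z_0$ be their common endpoint. Shorten $J$, keeping $z_0$, so that $\Delta(J)=h$, and let $z_1$ be its other endpoint.

Consider the $N$ rows $(1,p,p^2)$, $p=1,\dots,N$. For $k=1,\dots,N$, define $\lambda^k\in\mathbb R^3$ by the polynomial identity
$$(1,p,p^2)\lambda^k=z_1+(z_0-z_1)(p-k)^2.$$
This number equals $z_1$ for $p=k$. By (7), it belongs to $I$ for $p\ne k$. After applying $g$ and subtracting $g(z_0)$, we obtain a vector whose $k$th entry is $\pm h$ and whose other entries are at most $h/N^2$ in absolute value. The distance between two such vectors differs from $\sqrt2h$ by at most $2hN^{-3/2}$, so it lies in $[h,2h]$.

Form $\mathbb X_0$ by repeating each row $m=\lfloor\sigma^2\log N/(16h^2)\rfloor$ times. We have $m\ge1$ because $h\le\sigma$. The squared distances now lie between $\sigma^2(\log N)/32$ and $\sigma^2(\log N)/4$. By (7), the number of rows is
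$$n_0=mN\le\frac{\log N}{16N^3}\cdot\frac ns\le\frac ns.$$
Lemma 2 with $M_0=s_0=3$ and $b=\lfloor s/3\rfloor$ yields
$$\mathcal R_g\ge\frac{\lfloor s/3\rfloor\,\sigma^2\log N}{512\,n}. \tag{8}$$

If $\kappa_s\le e^{34}$, the theorem follows from (6). Otherwise, take $N=\lfloor\sqrt{\kappa_s}\rfloor-1$ in (8) to get $\mathcal R_g\ge c\sigma^2s(\log\kappa_s)/n$, and combine this with (6). ∎

We can now identify the links that are as easy as the linear one.

**Corollary 1.** *For a continuous, nondecreasing and non-constant $g:\mathbb R\to\mathbb R$, the following are equivalent.*

1. *There is $C_g<\infty$ such that $\mathcal R_g(n,M,s,\sigma)\le C_g\sigma^2s\log(eM/s)/n$ for all $\sigma>0$ and all $1\le s\le\min(M,n)$.*
2. *The ratio $n\mathcal R_g(n,3,3,\sigma)/\sigma^2$ is bounded over $n\ge3$ and $\sigma>0$.*
3. *The link $g$ is quasisymmetric.*

*Proof.* Theorem 1 and Remark 1 show that the third statement implies the first, which clearly implies the second.

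Assume the second. Fix $\sigma$ and take $M=s=3$. By (3), for large $n$ the minimum defining $\psi$ is attained by its first term. Theorem 2 then gives $\kappa_3\le K$ for all large $n$, with an integer $K$ that does not depend on $\sigma$. In (2) with $\kappa=K$, let $n\to\infty$ and then $\sigma\to\infty$. We obtain $\Delta(J)\le K\Delta(I)$ whenever $I,J$ are adjacent and $|J|\le|I|/K$.

If $|J|=|I|$, cut $J$ into $K$ equal pieces and attach them to $I$ one after another. This gives $\Delta(I\cup J)\le(1+K)^K\Delta(I)$. ∎

For the nonlinear links mentioned in [9], Theorem 2 and Remark 3 give the exact cost of a large linear predictor.

**Corollary 2.** *Let $g$ be the logistic, probit or exponential link on $[-B,B]$, $2\le B\le\infty$, and let $3\le s\le\min(M,n)$. Up to factors depending only on $\sigma$,*
$$\mathcal R_g(n,M,s,\sigma)\asymp\min\Big\{1,\ \frac sn\Big[\log\frac{eM}s+\log\min\Big(B,\frac ns\Big)\Big]\Big\}.$$

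Thus a logarithmic dependence on $B$ is unavoidable up to $B=n/s$, and there is no further cost beyond that point.

**Remark 5 (The factor $\log n$ in (1)).** Take the logistic link on $\mathbb R$, a fixed $\sigma$, and $M=s=3$. For a normalized dictionary and $f=f_\lambda$ with $\|\lambda\|_1\le1$, the remainder (1) with $\tau=n^{-1/2}$ and $\alpha=1$ is $O((\log n)/n)$. No estimator has a smaller order for all such dictionaries.

Indeed, for large $n$, (7) holds with $N=\lfloor n^{1/12}\rfloor$, $J=[-N,0]$ and $I=[-N-N^3,-N]$. The design of Step 2 then has $O(N\log N)$ non-zero rows. The product of any entry of a column with the corresponding coefficient is $O(N^3)$. After normalization of the columns, the coefficients are $O(N^3\sqrt{N(\log N)/n})=o(1)$. Hence the bound (8) holds within the unit $\ell_1$-ball.

**Remark 6 (Monotonicity).** Without monotonicity, smoothness does not suffice for a vanishing remainder that is free of the size of $\lambda$. Let $g=\sin$ and $M=s=1$, and let $X_1,\dots,X_n$ be linearly independent over $\mathbb Q$. By Kronecker's theorem, $\mathcal F_1$ is dense in $[-1,1]^n$. Its minimax risk is therefore that of the cube, which is of order $\min(\sigma^2,1)$ for every $n$.

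## 4. Local entropy of the model

This section proves Proposition 1. We distinguish the points of a packing by a random quantization, in the spirit of Dudley's extraction argument [10]. We then count quantization cells through their vertices, as in the Clarkson–Shor method [7] and in shallow packing bounds [11].

The additional ingredient is Lemma 3. Vertices of a random polyhedron that keep a relative margin of order $1/\kappa$ from all the other constraints are well separated in a random seminorm. There can be only $(5\kappa^2)^s$ of them, regardless of the number of constraints. Condition (2) controls the probability that a vertex has this margin.

### 4.1. Vertices with a margin

Fix $\kappa\ge1$, a non-empty compact convex set $\mathcal K\subset\mathbb R^s$, and vectors $\nu_1,\dots,\nu_N\in\mathbb R^s$. Let $\rho_1,\dots,\rho_N$ be continuous nondecreasing functions on $\mathbb R$ that vanish on $(-\infty,0]$ and are eventually constant. For $l>0$, put
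$$t_j(l)=\min\{t:\rho_j(t)\ge l\}\in(0,\infty],\qquad \min\emptyset=\infty.$$
Then $\rho_j(t)\ge l$ if and only if $t\ge t_j(l)$. Where $t_j$ is finite, it is strictly increasing and $\rho_j(t_j(l))=l$. Define
$$\Phi(v)=\sum_j\rho_j(\nu_j^\top v),\qquad \Phi^+(v)=\sum_j\rho_j(\omega_j(v)),\qquad \omega_j(v)=\max\Big\{\Big(1+\frac1\kappa\Big)\nu_j^\top v,\ -\frac{\nu_j^\top v}\kappa\Big\}.$$

For $A\subset\{1,\dots,N\}$, let $\Omega_A$ consist of those $l\in(0,\infty)^A$ for which
$$\{v\in\mathcal K:\ \nu_j^\top v=t_j(l_j)\text{ for all }j\in A\}$$
is non-empty. Let $w(A,l)$ be the point of smallest Euclidean norm in this set. For $A=\emptyset$, this is the point of smallest norm in $\mathcal K$, and integration over $\Omega_\emptyset$ means evaluation.

The set $\Omega_A$ is Borel, being the preimage of a compact set under a Borel map. The map $l\mapsto w(A,l)$ is also Borel. Indeed, it is the limit as $k\to\infty$ of the minimizers over $\mathcal K$ of $\|v\|^2+k\sum_{j\in A}(\nu_j^\top v-t_j(l_j))^2$.

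**Lemma 3.** *For every $p>0$,*
$$\sum_Ap^{|A|}\int_{\Omega_A}\exp\{-p\,\Phi^+(w(A,l))\}\,dl\le(5\kappa^2)^s.$$

*Proof.* Let $W_1,\dots,W_N$ be independent exponential variables with rate $p$. Put $\tau_j=t_j(W_j)$ and consider the random seminorm
$$|v|_*=\max_j|\nu_j^\top v|/\tau_j,$$
with $1/\infty=0$. Call $A$ *clear* if $W_A=(W_j)_{j\in A}$ belongs to $\Omega_A$ and the point $w_A=w(A,W_A)$ satisfies $W_j>\rho_j(\omega_j(w_A))$ for all $j\notin A$. Conditioning on $W_A$ gives
$$\mathbf P(A\text{ is clear})=p^{|A|}\int_{\Omega_A}\exp\Big\{-p\sum_{j\in A}l_j-p\sum_{j\notin A}\rho_j\big(\omega_j(w(A,l))\big)\Big\}\,dl.$$
For $j\in A$ and $w=w(A,l)$, we have $l_j=\rho_j(\nu_j^\top w)\le\rho_j(\omega_j(w))$. The sum in the lemma is therefore at most the expected number of clear sets.

If $A$ is clear, then $\omega_j(w_A)<\tau_j$ for $j\notin A$. Consequently,
$$\frac{\nu_j^\top w_A}{\tau_j}=1\quad(j\in A),\qquad -\kappa<\frac{\nu_j^\top w_A}{\tau_j}<\frac\kappa{\kappa+1}\quad(j\notin A).$$
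Thus $|w_A|_*\le\kappa$. If $A$ and $A'$ are distinct clear sets, any index in their symmetric difference shows that $|w_A-w_{A'}|_*>1/(\kappa+1)$.

Compare volumes of balls in the quotient of $\mathbb R^s$ by the kernel of $|\cdot|_*$. For every realization, the number of clear sets is at most $(1+2\kappa(\kappa+1))^s\le(5\kappa^2)^s$. ∎

### 4.2. Random quantization

We pass from cells to vertices by a standard consequence of Helly's theorem, proved in the Appendix.

**Lemma 4.** *Let $\mathcal K\subset\mathbb R^s$ be closed and convex. Let $w$ be the point of smallest norm in $\mathcal K$ subject to a finite feasible system of non-strict linear inequalities. Then one can select at most $s$ inequalities that are tight at $w$, such that $w$ is the point of smallest norm in $\mathcal K$ subject to the corresponding equalities.*

Keep the setting of Section 4.1. Let $\eta>0$, and let $U_1,\dots,U_N$ be independent and uniform on $[0,1)$. Define a vector $q(v)$ of nonnegative integers by
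$$q_j(v)=\big\lfloor\rho_j(\nu_j^\top v)/\eta+U_j\big\rfloor.$$

**Lemma 5.** *Suppose that $\Phi^+\le\Gamma(\Phi+b)$ on $\mathcal K$ for some $\Gamma\ge1$ and $b\ge0$. Let $V\subset\mathcal K$ be finite and let $m\ge s$. Let $Z$ be the number of distinct vectors $q(v)$, $v\in V$, with $\|q(v)\|_1\le m$. Then*
$$\mathbf EZ\le\Big(\frac{80\kappa^2\Gamma m}s\Big)^s\exp\Big(\frac{bs}{2m\eta}\Big).$$

*Proof.* For an integer $z\ge1$, we have $q_j(v)\ge z$ if and only if $\nu_j^\top v\ge t_j(\eta(z-U_j))$. Given $k\in q(V)$, let $w_k$ be the point of smallest norm in $\mathcal K$ subject to
$$t_j(\eta(k_j-U_j))\le\nu_j^\top v\le t_j(\eta(k_j+1-U_j)),\qquad j=1,\dots,N.$$
The lower constraint is omitted when $k_j=0$, and the upper one when it is infinite. The system is feasible, and two constraints with the same index cannot both be tight. By Lemma 4,
$$w_k=w(A,l),\qquad |A|\le s,\qquad l_j=\eta(z_j-U_j),\quad z_j\in\{k_j,k_j+1\},\quad z_j\ge1\quad(j\in A).$$

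For $j\notin A$, we have $k_j=q_j(w_k)$ unless the upper constraint with index $j$ is tight. In that case $\rho_j(\nu_j^\top w(A,l))/\eta+U_j$ is an integer. For fixed $(A,z)$, the point $w(A,l)$ depends only on $(U_j)_{j\in A}$. Almost surely, then, this exception occurs for none of the countably many triples $(A,z,j)$ with $j\notin A$.

It follows that each pair $(A,z)$ arises from at most $2^{|A|}$ vectors $k$, and that each of these satisfies
$$\|k\|_1\ge\sum_{j\in A}(l_j/\eta-1)+\sum_{j\notin A}q_j(w(A,l)).$$
Set $\gamma=s/(2m)$ and $\theta=1-\gamma\ge1/2$. Almost surely,
$$\theta^mZ\le\sum_{k\in q(V)}\theta^{\|k\|_1}\le\sum_{|A|\le s}4^{|A|}\sum_{z:\ l\in\Omega_A}\ \prod_{j\in A}\theta^{l_j/\eta}\prod_{j\notin A}\theta^{q_j(w(A,l))}.$$

We integrate first over $U_j$, $j\notin A$. For $y\ge0$, we have $\theta^y\le e^{-\gamma y}$ and
$$\mathbf E\,\theta^{\lfloor y+U_j\rfloor}=\theta^{\lfloor y\rfloor}\big(1-\gamma(y-\lfloor y\rfloor)\big)\le e^{-\gamma y}.$$
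The conditional expectation of the two products is thus at most $\exp\{-\gamma\Phi(w(A,l))/\eta\}$. Next, summing over $z_j\ge1$ and integrating over $U_j$ amounts to integrating over $l_j>0$ with respect to $dl_j/\eta$. Hence
$$\theta^m\,\mathbf EZ\le\sum_{|A|\le s}(4/\eta)^{|A|}\int_{\Omega_A}\exp\{-\gamma\Phi(w(A,l))/\eta\}\,dl.$$
Take $p=\gamma/(\Gamma\eta)$. Then $4/\eta=(4\Gamma/\gamma)p$ and $\gamma\Phi/\eta\ge p\Phi^+-\gamma b/\eta$ on $\mathcal K$. Lemma 3 gives
$$\theta^m\,\mathbf EZ\le(4\Gamma/\gamma)^s\,e^{\gamma b/\eta}\,(5\kappa^2)^s.$$
Finally, $1-\gamma\ge4^{-\gamma}$ for $0\le\gamma\le1/2$, so $\theta^{-m}\le2^s$. ∎

Condition (2) only controls increments truncated at $\sigma$. The few coordinates with larger increments are treated by the following cruder bound, also proved in the Appendix.

**Lemma 6.** *Let $m\ge s$ and $0<\varepsilon\le r$. Let $T$ be a set of at most $m$ indices. For $i\in T$, let $x_i\in\mathbb R^s$ and let $h_i:\mathbb R\to\mathbb R$ be nondecreasing. Suppose that $V\subset\mathbb R^s$ is finite, and that the vectors $(h_i(x_i^\top v))_{i\in T}$, $v\in V$, have norms at most $r$ and pairwise distances at least $\varepsilon/2$. Then*
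$$|V|\le\Big(\frac{120\,m^2r}{s^2\varepsilon}\Big)^s.$$

### 4.3. Proof of Proposition 1

Write $\kappa=\kappa_s$ and $a=\sigma\sqrt{s/n}$, and let $x_i\in\mathbb R^s$ be the restriction of $X_i$ to $S$. The set in question is finite. Denote its cardinality by $e^L$. We may assume $L\ge s$.

Choose one parameter $\lambda\in\mathbb R^s$ for each point of the set, and let $\lambda_0$ be one of these parameters. Let $V$ be the set of differences $\lambda-\lambda_0$, let $\mathcal K$ be its convex hull, and put $z_i=x_i^\top\lambda_0$. All the numbers $z_i+x_i^\top v$, $v\in\mathcal K$, lie in a compact interval $D_0\subset D$. Restrict $g$ to $D_0$ and extend it continuously to $\mathbb R$ by constants. Define
$$h_i(t)=g(z_i+t)-g(z_i),\qquad \bar h_i(t)=\max\{-\sigma,\min(h_i(t),\sigma)\}.$$
Let $h(v)$ and $\bar h(v)$ be the vectors with entries $h_i(x_i^\top v)$ and $\bar h_i(x_i^\top v)$. The vectors $h(v)$, $v\in V$, have norms at most $r$ and pairwise distances at least $\varepsilon$.

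**Step 1: the cost of the margin.** We use the construction of Section 4.1 with the $2n$ indices $(i,\pm)$ and
$$\nu_{i,\pm}=\pm x_i,\qquad \rho_{i,+}(t)=(\bar h_i(t))_+^2,\qquad \rho_{i,-}(t)=(\bar h_i(-t))_-^2,$$
where $y_\pm=\max(\pm y,0)$. Then $\Phi(v)=\|\bar h(v)\|^2$.

Fix $v\in\mathcal K$ and $i$. Suppose that $t=x_i^\top v\ge0$, the other case being symmetric. The indices $(i,\pm)$ contribute
$$\bar h_i\big((1+1/\kappa)t\big)^2+\bar h_i(-t/\kappa)^2$$
to $\Phi^+(v)$. Let $I=[z_i,z_i+t]$ and $y=\bar h_i(t)=\min\{\Delta(I),\sigma\}$. We claim that
$$\bar h_i\big((1+1/\kappa)t\big)\le y+\kappa(y+a),\qquad |\bar h_i(-t/\kappa)|\le\kappa(y+a).$$
This is trivial if $y=\sigma$. Otherwise $y=\Delta(I)$, and we apply (2) to the two intervals of length $t/\kappa$ adjacent to $I$, intersected with $D_0$.

The contribution of $i$ is therefore at most $5\kappa^2(y+a)^2\le10\kappa^2(y^2+a^2)$. Summing over $i$, we obtain
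$$\Phi^+\le10\kappa^2(\Phi+\sigma^2s)\quad\text{on }\mathcal K. \tag{9}$$

**Step 2: choice of a quantization.** Set
$$\eta=\frac{\varepsilon^2}{24L}\le\sigma^2,\qquad m=\frac{4r^2}\eta=\frac{96Lr^2}{\varepsilon^2}\ge s.$$
We show that, with positive probability, the following properties hold together.

- (a) $Z\le4(1000\kappa^4m/s)^s$.
- (b) At least half of the points $v\in V$ satisfy $\|q(v)\|_1\le m$.
- (c) If $v,v'\in V$ and $q(v)=q(v')$, then $\|\bar h(v)-\bar h(v')\|<\varepsilon/2$.

By (9), Lemma 5 and $\sigma^2s\le r^2$, we have $\mathbf EZ\le(800e^{1/8}\kappa^4m/s)^s$. So (a) fails with probability at most $1/4$.

For $v\in V$, $\mathbf E\|q(v)\|_1=\Phi(v)/\eta\le m/4$. The expected proportion of points with $\|q(v)\|_1>m$ is thus at most $1/4$. So (b) fails with probability at most $1/2$.

For real $y,y'$, we have $|y_+^2-(y'_+)^2|+|y_-^2-(y'_-)^2|\ge(y-y')^2/2$. If $\|\bar h(v)-\bar h(v')\|\ge\varepsilon/2$, it follows that
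$$\mathbf P\big(q(v)=q(v')\big)=\prod_j\Big(1-\frac{|\rho_j(\nu_j^\top v)-\rho_j(\nu_j^\top v')|}\eta\Big)_+\le e^{-\varepsilon^2/(8\eta)}=e^{-3L}.$$
There are at most $e^{2L}/2$ pairs, so (c) fails with probability at most $e^{-L}/2<1/4$.

The three failure probabilities sum to less than one. Fix a realization satisfying (a), (b) and (c).

**Step 3: points in one cell.** Let $\|k\|_1\le m$, and put
$$V_k=\{v\in V:q(v)=k\},\qquad T=\{i:k_{i,+}+k_{i,-}\ge1\}.$$
Then $|T|\le m$. For $v\in V_k$ and $i\notin T$, we have $\bar h_i(x_i^\top v)^2<\eta\le\sigma^2$. Hence $h(v)$ and $\bar h(v)$ agree outside $T$.

By (c), the coordinates outside $T$ contribute less than $\varepsilon^2/4$ to $\|h(v)-h(v')\|^2$ for $v,v'\in V_k$. The restrictions to $T$ are therefore at pairwise distance at least $\varepsilon/2$, and Lemma 6 applies to $V_k$.

**Step 4: conclusion.** Combining (a), (b) and Step 3 gives
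$$\frac{e^L}2\le4\Big(\frac{1000\kappa^4m}s\Big)^s\Big(\frac{120m^2r}{s^2\varepsilon}\Big)^s.$$
Put $y=L/s$. Since $m/s=96y(r/\varepsilon)^2$, we get $e^y\le C\kappa^4(r/\varepsilon)^7y^3$. The inequality $y^3\le11e^{y/2}$ now yields $e^y\le C\kappa^8(r/\varepsilon)^{14}$. ∎

## 5. Conclusion and outlook

For continuous monotone links, Gaussian noise and $3\le s\le\min(M,n)$, we have determined the worst-design minimax risk of sparse prediction up to absolute constants. Apart from the truncations at $\sigma^2$ and $\Delta_g^2$, the effect of the link is to replace $M$ by $M\kappa_s$ in the linear rate. This rate is attained by an oracle inequality with leading constant one, without knowledge of $s$.

For such links, this shows how far the SOI of [9] can be improved uniformly over designs. Its dependence on the derivatives of $g$, on $\|f\|_\infty$ and on the size of the coefficients can all be replaced by a term of order $\sigma^2s(\log\kappa_s)/n$, and that term cannot be removed.

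Several questions remain. The spike construction uses three columns, so we have not determined the rate for $s=1,2$. The lower bound concerns additive Gaussian noise and says nothing about binary or Poisson responses. Finally, we do not know whether an exponentially weighted aggregate with a design-dependent prior satisfies the bound of Theorem 1 in expectation.

## Appendix: proofs of technical results

### A.1. Proof of Lemma 1

We use the tail form of Dudley's inequality [19, Theorem 8.1.6]. Under Assumption S, for a bounded set $G\subset\mathbb R^n$ with Euclidean covering numbers $N(G,\varepsilon)$ and any $t>0$, with probability at least $1-2e^{-t}$,
$$\sup_{v,v'\in G}\xi^\top(v-v')\le C\sigma\Big(\int_0^\infty\sqrt{\log N(G,\varepsilon)}\,d\varepsilon+\sqrt t\,\operatorname{diam}G\Big).$$
Let $H\ge1$ be a constant to be chosen, and put
$$r_0=\sigma\sqrt s,\qquad R_0^2=H\sigma^2\big(s\log(e\kappa_s)+x\big),\qquad R_k=2^kR_0.$$
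Let $G_k$ consist of $u$ and the points of $\mathcal G_S$ within distance $R_k$ of $u$. Proposition 1, applied with $r=2R_k$ and separation $\min(\varepsilon,r_0)$, gives
$$\log N(G_k,\varepsilon)\le Cs\big[\log(e\kappa_sR_k/r_0)+\log_+(r_0/\varepsilon)\big].$$
Also, $N(G_k,\varepsilon)=1$ for $\varepsilon\ge R_k$. Take $t=x+k+2$ and use a union bound. With probability at least $1-e^{-x}$, for all $k\ge0$,
$$\sup_{v\in G_k}\xi^\top(v-u)\le C\sigma R_k\sqrt{s\log(e\kappa_s)+x+k+2+s\log(R_k/r_0)}.$$
We have
$$s\log(e\kappa_s)+x+k+2\le\frac{3R_k^2}{H\sigma^2},\qquad s\log\frac{R_k}{r_0}\le\frac{sR_k}{r_0}\le\frac{R_k^2}{\sqrt H\,\sigma^2}.$$
For a sufficiently large absolute constant $H$, the supremum is therefore at most $R_k^2/16$.

On this event, $2\xi^\top(v-u)-\frac12\|v-u\|^2$ is nonpositive when $R_{k-1}<\|v-u\|\le R_k$ for some $k\ge1$. It is at most $R_0^2/8$ when $\|v-u\|\le R_0$. The lemma follows with $C_1=H/8$. ∎

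### A.2. Proof of Lemma 2

Let $\mathbb X$ be block diagonal with $b$ copies of $\mathbb X_0$, completed by zero rows and columns. Replacing a zero column by any other column only enlarges $\mathcal F_s$, so the design can be normalized if desired. In each block, choose one of $\lambda^1,\dots,\lambda^N$ uniformly and independently. The Bayes risk for the loss $\|\cdot\|^2$ is the sum of the Bayes risks of the blocks.

Within a block, all pairwise Kullback–Leibler divergences are at most $(\log N)/8$. Every test then errs with average probability at least $1/4$. For $N\ge4$, Fano's inequality gives an error probability of at least $1-1/8-\log2/\log N\ge3/8$. For $N=2,3$, Pinsker's inequality bounds the probability of success by $1/N+\sqrt{\log N}/4<3/4$.

The test that selects the $\theta^k$ closest to an estimator errs only if the squared loss is at least $\delta^2/4$. Each block thus contributes at least $\delta^2/16$. ∎

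### A.3. Proof of Lemma 4

By convexity, discarding the inequalities that are not tight at $w$ does not change the minimizer. The solution sets of the remaining inequalities and the convex set $\mathcal K'=\{v\in\mathcal K:\|v\|<\|w\|\}$ have no common point. By Helly's theorem, some subfamily of at most $s+1$ of these sets has no common point. This subfamily includes $\mathcal K'$, since all the other sets contain $w$.

Thus $w$ minimizes the norm over $\mathcal K$ subject to at most $s$ inequalities that are tight at $w$. It remains the minimizer when they are replaced by equalities. ∎

### A.4. Proof of Lemma 6

Let $\mu=\varepsilon/(2\sqrt m)$ and $k_i(v)=\lfloor h_i(x_i^\top v)/\mu\rfloor$ for $i\in T$. Distinct points of $V$ have distinct vectors $k(v)$. By the Cauchy–Schwarz inequality,
$$\|k(v)\|_1\le\sqrt m\,r/\mu+m\le m':=3mr/\varepsilon.$$
For each $i$ and each value $k$ taken by $k_i$, let $I_{i,k}$ be the smallest closed interval containing $\{x_i^\top v:v\in V,\ k_i(v)=k\}$. For fixed $i$, these intervals are disjoint because $h_i$ is monotone. The polyhedra
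$$P_v=\{w\in\mathbb R^s:\ x_i^\top w\in I_{i,k_i(v)}\text{ for all }i\in T\},\qquad v\in V,$$
are therefore non-empty and disjoint. Their points of smallest norm are distinct.

By Lemma 4, each such point is determined by a set $A\subset T$ with $|A|\le s$, integers $(k_i)_{i\in A}$ with $\sum|k_i|\le m'$, and one endpoint of each interval $I_{i,k_i}$. There are at most $(em/s)^s$ choices of $A$, and at most $4^s$ choices of signs and endpoints. The number of choices of $(|k_i|)_{i\in A}$ is at most
$$\binom{\lfloor m'\rfloor+s}s\le\Big(\frac{4emr}{s\varepsilon}\Big)^s.$$
Multiplying these bounds and using $16e^2\le120$ completes the proof. ∎

### A.5. Proofs of Remarks 1–4

Write $a=\sigma\sqrt{s/n}$.

*Remark 1.* If $J$ is adjacent to $I$ and $|J|\le|I|$, extend $J$ to an adjacent interval of length $|I|$. This gives $\Delta(J)\le K\Delta(I)$, so $K$ is admissible.

*Remark 2.* The stated number is admissible because the left-hand side of (2) is at most $\min(\Delta_g,\sigma)$. Conversely, suppose that $g$ is bounded from below. Take $J=[-t,t]$, and let $I$ be the adjacent interval of length $2\kappa_st$ on its left. As $t\to\infty$, we have $\Delta(I)\to0$ and $\Delta(J)\to\Delta_g$. Hence $\min(\Delta_g,\sigma)\le\kappa_sa$. Links bounded from above are treated symmetrically.

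*Remark 3.* Suppose first that $B<\infty$. For all three links, $\log g'$ is $B$-Lipschitz on $[-B,B]$. If $I,J$ are adjacent and $|J|\le|I|/(2B^2)$, then $|J|\le1/B$. Reflecting $J$ about the common endpoint gives $\Delta(J)\le e^2\Delta(I)\le2B^2\Delta(I)$. Thus $\kappa_s\le2B^2$. Together with (3), this proves the upper bound for all $B\le\infty$.

For the lower bound, note that the three links satisfy $g(0)\ge1/2$ and $0<g(t)\le e^t$ for $t\le0$. Put $\sigma_0=\min(\sigma,1/4)$ and $k=\sigma_0B_*^{1/2}/(2\sigma)$, so that $ka\le\sigma_0/2$. Choose $k_0\ge2$, depending only on $\sigma$, such that $te^{-t}<\sigma_0/2$ for $t\ge k_0$.

If $k\ge k_0$, the intervals $J=[-k,0]$ and $I=[-k-k^2,-k]$ lie in $D$, and
$$\min\{\Delta(J),\sigma\}\ge\sigma_0>k(e^{-k}+a)\ge k(\Delta(I)+a).$$
So $\kappa_s>k$. If $k<k_0$, then $\kappa_s\ge1>k/k_0$. In both cases $\kappa_s\ge k/k_0$.

*Remark 4.* If $|J|\le|I|$, then $\Delta(J)\le|I|\le\Delta(I)/\alpha$. With (3), this gives the upper bound. Taking $J=[0,\sigma]$ and $I=[-\kappa_s\sigma,0]$ in (2) gives $1\le\alpha\kappa_s^2+\kappa_s\sqrt{s/n}$. One of the two terms is at least $1/2$, which gives the lower bound. ∎
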